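# When Can Attention and Preference Be Learned Together? A Dichotomy for Reward Modification in Analytic User Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A song that plays to its end was either liked or ignored. Debiasing methods separate the two cases by reweighting feedback with the predictions of the very models being trained. Such weights are unbiased once the models are right, but training may never find the right models. This paper characterizes the models that are free of this danger. We study population dynamics for well-specified real-analytic models with finitely many non-redundant parameters, at least three effective input directions, a nowhere-zero gradient, and a connectivity property. Every such model is of exactly one of two kinds. It may be *flat*: near almost every parameter, one change of coordinates turns all level sets of all its predictions into hyperplanes. Otherwise, for almost every truth, almost every wrong parameter whose predictions meet the true ones is a *trap*. On a suitably chosen log that identifies the true skip probabilities, every locally sound reweighting rule then has a stable fixed point next to the wrong parameter. When attention and preference have separate inputs and at least two parameters each, we classify the trap-free models globally: they are the log-linear models and the powers of ratios of linear functions.

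**CCS CONCEPTS:** Information systems → Recommender systems; Theory of computation → Machine learning theory.

**KEYWORDS:** user attention bias, reward modification, dual learning, spurious fixed points

## 1 INTRODUCTION

Music services play songs automatically, so a listener who has stopped paying attention gives the same feedback as one who is enjoying the music. Zhang et al. [18] named this effect *user attention bias*. They corrected it with an importance weight and proved that the modified reward is unbiased.

Their weight depends on the attention probability and on the relevance probability that is being learned. In practice, current predictions replace both. The same circle appears in regression EM [15], dual learning for ranking [1], and positive-unlabeled learning [3, 6]. Unbiasedness makes the truth a fixed point of training. A system designer needs more: it should be the only fixed point, whatever policy produced the log.

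A small example shows what can go wrong. Suppose that good songs are mostly played to alert listeners and bad songs to drowsy ones. Skips are then rare in both situations. A model that reverses both attention and preference explains these records equally well. A little random exposure refutes the reversed model, but training may still be unable to leave it.

One might hope to avoid this with a better network or a better weight. We show that, within a broad class of analytic models, only one kind of structure avoids it.

1. **A dichotomy** (Theorem 4.1). Under assumptions (A1)–(A3) below, a model is either locally flat or has traps at almost every crossing pair of parameters. The traps catch every unbiased update rule that is locally sound. The theorem does not use the product form of attention and preference, so it applies to any binary-response model satisfying the assumptions.
2. **A global classification** (Theorem 4.2). For two towers with separate inputs and at least two parameters each, under (A1) and (A2), there are exactly two trap-free families. Towers that both end in a sigmoid with a free bias belong to neither.
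3. **Consequences for training.** In a logistic example, a stable fixed point reverses the ranking of nearly all songs even though playlists are shuffled (Proposition 4.4). For the trap-free families on bounded domains, online reward modification has logarithmic prediction regret under any recommendation policy (Theorem 5.1).

## 2 RELATED WORK

**Joint learning of propensity and relevance** is a standard way to debias implicit feedback [1, 3, 6, 15]. Ai et al. [1] argue for convergence from the concavity of each model's objective when the other model is fixed. Vardasbi et al. [13] observe that regression EM does not inherit the usual convergence proof of EM. Chen et al. [4] characterize when a log identifies relevance. Our question begins where identifiability ends: the log determines the answer, and we ask whether training reaches it.

**Landscapes of well-specified models** have been studied one architecture at a time. Generalized linear models with monotone links can be learned without assumptions on the shape of the input distribution [10, 11]. Spurious minima are known for misspecified single neurons [2] and for particular well-specified networks [12, 17]. Venturi et al. [14] study spurious valleys of one-hidden-layer networks over all data distributions, including misspecified ones. To our knowledge, there was no converse to the generalized linear results for arbitrary well-specified analytic models. Our proof borrows from the classical geometry of paths [7, 8, 16], in particular the idea that many totally geodesic submanifolds force projective flatness.

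## 3 PROBLEM FORMULATION

### 3.1 User Models

Let $y=1$ denote a skip and $y=0$ a complete play. In the model of [18], a listener skips exactly when she attends to a song and dislikes it. Thus
$$q_\theta(x):=\Pr\{y=1\mid x\}=p_\theta(x)f_\theta(x),$$
where $p$ is the attention probability and $f$ is the *dislike* probability.

More generally, a **user model** is any real-analytic function $q:\Theta\times\mathcal X\to(0,1)$, where $\Theta\subset\mathbb R^n$ and $\mathcal X\subset\mathbb R^m$ are open and connected. Feedback is generated by some $\theta^*\in\Theta$.

**Table 1: Main notation.**

| Symbol | Explanation |
|---|---|
| $g_\theta=\log q_\theta$, $\ \xi_\theta=\nabla_\theta g_\theta$ | Log skip probability and its gradient |
| $e_v(x)=\langle v,\xi_\theta(x)\rangle$ | Derivative in the parameter direction $v$ |
| $\mu$ | Design: a compactly supported law of logged contexts |
| $\sigma$ | Sigmoid function |

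A design is **rich** if its support has nonempty interior. By analyticity, a rich design determines $q_{\theta^*}$ on all of $\mathcal X$. A parameter $\theta$ is **regular** if the $n$ coordinates of $\xi_\theta$ are linearly independent functions of $x$. We use three assumptions.

- **(A1)** The gradient $\xi_\theta(x)$ is never zero.
- **(A2)** At some regular $\theta$ and some $x$, the matrix $[\xi_\theta(x),\partial_x\xi_\theta(x)]$ has rank at least 4.
- **(A3)** The set $I=\{(\theta,\theta^*,x):q_\theta(x)=q_{\theta^*}(x)\}$ is connected.

Assumption (A2) says that no parameter is redundant and that the direction of the gradient responds to at least three input directions. Assumptions (A1) and (A3) hold whenever $p$ and $f$ are sigmoid outputs with their own free biases (Appendix A.5).

### 3.2 Self-Referential Reward Modification

With current predictions plugged in, the modified reward of [18] is
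$$r^{\rm mod}=\frac{(1-y)(1-f_\theta)}{1-p_\theta f_\theta}.$$
A cross-entropy step that fits the relevance $1-f_\theta$ to this label moves along $(y-q_\theta)\nabla\log f_\theta/(1-q_\theta)$. Adding the symmetric step for attention gives
$$\frac{y-q_\theta}{1-q_\theta}\,\xi_\theta, \tag{1}$$
which is the gradient of the log-likelihood.

We allow much more general updates. Since $y$ is binary, any update that has conditional mean zero whenever the current model is true has the form $(y-q_\theta(x))Z(\theta,x)$. We call a continuously differentiable $Z$ a **rule**. Its population dynamics is
$$\dot\theta=\mathbb E_{x\sim\mu}\big[(q_{\theta^*}(x)-q_\theta(x))\,Z(\theta,x)\big]. \tag{2}$$

A rule is **locally sound** if, for every $\theta$ and $\mu$ with $\mathbb E_\mu[\xi_\theta\xi_\theta^\top]\succ0$, all eigenvalues of $\mathbb E_\mu[Z\,\nabla q_\theta^\top]$ have positive real part. In words, the truth is exponentially stable whenever the Fisher information is nonsingular. Every **gradient rule** $Z=\omega(\theta,x)\xi_\theta(x)$ with $\omega>0$ is locally sound. This includes Eq.(1) and least squares.

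**Definition 3.1 (Trap).** A regular $\theta$ with $q_\theta\not\equiv q_{\theta^*}$ is a *trap* for $\theta^*$ if there is a finitely supported design $\mu_0$ with the following property. For every design $\mu_1$, every locally sound rule, and all sufficiently small $\eta>0$, Eq.(2) with $\mu=(1-\eta)\mu_0+\eta\mu_1$ has an exponentially stable fixed point $\theta+O(\eta)$.

We may take $\mu_1$ rich, so that the log identifies the true skip probabilities. For Eq.(1), the fixed point is then a strict local maximum of the likelihood that is not global.

**Example.** Let $p=\sigma(\alpha h)$, $f=\sigma(\beta s)$ and $\theta^*=(1,1)$, and let $(h,s)$ be uniform on $\pm(1,-1)$. The reversed model $(-1,-1)$ fits both contexts with independent gradients, so it is a trap by Lemma A.1.

Some natural rules fail even local soundness here. Pointwise inverse weighting fits $p$ to $y/f$ and $f$ to $y/p$, which gives $Z=(h/f,\,s/p)$. Write $P=\sigma(1)$ and $Q=\sigma(-1)$. At the truth, the two values of $Z$ have determinant $Q^{-2}-P^{-2}>0$, and the two values of $\xi$ have determinant $Q^2-P^2<0$. The Jacobian therefore has negative determinant. The truth is a saddle, although each separate fit is concave. This persists when a small rich component is added to the design.

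## 4 FLAT OR TRAPPED: THE PROPOSED CLASSIFICATION

### 4.1 Approach Overview

The argument has three ingredients.

1. A log can concentrate on the contexts where two models agree. If the gradients at these contexts span $\mathbb R^n$, they hold the wrong model in place.
2. A model without traps must therefore have, for each pair of parameters, a direction that leaves all these predictions unchanged to first order.
3. As the two parameters approach each other, these directions define an affine connection on $\Theta$. We prove that its geodesics are straight lines in suitable coordinates.

### 4.2 Dichotomy for General User Models

A function on a convex set is *pseudolinear* [5] if its derivative along each segment is either never zero or identically zero.

**Theorem 4.1 (Dichotomy).** *For a user model satisfying (A1)–(A3), exactly one of the following holds.*

**(F)** *Almost every parameter has a neighborhood with smooth coordinates, ranging over a convex set, in which $\theta\mapsto q_\theta(x)$ is pseudolinear for every $x$. In particular, all its level sets there are pieces of hyperplanes. If the truth lies in such a neighborhood, then for every rich design and gradient rule, each fixed point in that neighborhood has $q_\theta\equiv q_{\theta^*}$.*

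**(T)** *For almost every pair $(\theta,\theta^*)$ whose skip probabilities coincide at some context, $\theta$ is a trap for $\theta^*$.*

In case (F), the statement "$q_\theta(x)=c$" is a linear equation in the new coordinates, for every $x$ and $c$. Generalized linear models are examples. So is logistic relevance with a *known* attention probability. In case (T), changing the weights cannot help: each rule either fails local soundness or is trapped.

### 4.3 Classification of Two-Tower Models

A *two-tower model* has $\theta=(\alpha,\beta)$, $\mathcal X=\mathcal H\times\mathcal S$, and $q_\theta(h,s)=p_\alpha(h)f_\beta(s)$. Here $h$ describes the listening history and $s$ describes the song. The towers can be arbitrary analytic networks.

**Theorem 4.2 (Trap-Free Two-Tower Models).** *Consider a two-tower model with $n$ parameters, at least two in each tower, satisfying (A1) and (A2). The following are equivalent.*

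*(i) No parameter is a trap for any truth.*

*(ii) For every truth, rich design and gradient rule, every regular fixed point has $q_\theta\equiv q_{\theta^*}$.*

*(iii) There are feature maps $u,u'$ for which one of the following holds on all of $\Theta\times\mathcal X$:*
$$\log q_\theta=\log q_{\theta_0}+\langle W(\theta),u(h)+u'(s)\rangle,\qquad W:\Theta\to\mathbb R^{n},\ \theta_0\in\Theta; \tag{3}$$
$$p_\alpha^{\,k}=\langle W(\theta),u(h)\rangle,\quad f_\beta^{-k}=\langle W(\theta),u'(s)\rangle,\qquad W:\Theta\to\mathbb R^{n+1},\ k\ne0. \tag{4}$$

*If (iii) fails and (A3) holds, the model is in case (T).*

The dimensions in (iii) matter. There are only as many features as parameters, plus one for the common scale in Eq.(4). Hence a trap-free two-tower model cannot learn new features: any hidden layers only reparametrize the coefficients of a fixed dictionary.

### 4.4 Sigmoid Outputs

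**Corollary 4.3.** *(a) Under the assumptions of Theorem 4.2, if both towers end in a sigmoid with a free output bias, the model is in case (T).*

*(b) Let $p$ and $f$ be sigmoids of free affine functions of chosen coordinates of $x$, possibly shared. Suppose that $q_\theta$ and $q_{\theta^*}$ agree at some context and that their four logits have linearly independent gradients in $x$. Then $\theta$ is a trap for $\theta^*$.*

These traps can be far from the truth, but they lose only $O(\eta)$ in likelihood. The next result gives a stable fixed point with a constant loss, in a setting where songs are drawn independently of the listening history.

**Proposition 4.4 (Reversal under Shuffling).** *Let attention be an unknown constant $\sigma(\alpha)$, and let $f=\sigma(\langle\beta,s\rangle)$ with $s\in\mathbb R^2$. For each $\varepsilon\in(0,0.1]$, there are a truth and a song distribution with the following properties. The truth is the unique global maximizer of the expected log-likelihood. A strict local maximizer lies more than $0.04$ below it and exactly reverses the true ranking on a set of songs of probability $1-\varepsilon$.*

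### 4.5 Online Training

For the families in Theorem 4.2, we can treat $w=W(\theta)\in\mathbb R^d$ as the parameter. Algorithm 1 feeds the update in Eq.(1) to the online Newton step of Hazan et al. [9].

**Algorithm 1: Flat Reward Modification**

**INPUT:** convex set $\mathcal W$, stepsize $\rho$

1. Choose $w_1\in\mathcal W$ and set $A_0$ to the identity.
2. For $t=1,\dots,T$:
   - Recommend a song by any policy, and observe $x_t$ and $y_t$.
   - Set $\gamma_t=\dfrac{y_t-q_{w_t}(x_t)}{1-q_{w_t}(x_t)}\,\nabla\log q_{w_t}(x_t)$ and $A_t=A_{t-1}+\gamma_t\gamma_t^\top$.
   - Let $w_{t+1}$ be the projection of $w_t+\rho A_t^{-1}\gamma_t$ onto $\mathcal W$ in the $A_t$-norm.

## 5 DISCUSSION

**Regret analysis.** Let $\mathcal W$ be compact and convex, with diameter $D$, and let it contain the truth $w^*$. Let contexts lie in a compact set and features be continuous. Assume throughout that $0<q_w\le\bar q<1$ and that the inner products in Eq.(4) are positive. Let $G$ bound $\|\gamma_t\|$. Appendix A.7 gives constants $0<m_-\le m_+$ such that
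$$\langle\nabla\log q_w(x),w^*-w\rangle=m\,(q_{w^*}(x)-q_w(x))\quad\text{for some }m\in[m_-,m_+]. \tag{5}$$

**Theorem 5.1 (Prediction Regret).** *Under these conditions, if $\rho\ge m_+^2/(m_-(1-\bar q)^2)$, then for any adaptively chosen contexts,*
$$\sum_{t=1}^T\mathbb E\big(q_{w_t}(x_t)-q_{w^*}(x_t)\big)^2\le\frac{\rho\, d\log(1+TG^2)+D^2/\rho}{m_-}.$$

**Remark 1.** Suppose that the law of each song, given the past and $h_t$, is at least $\eta\nu$ for a fixed distribution $\nu$. The attention error does not depend on the song, so the conditional mean of $\log^2(q_{w_t}/q_{w^*})$ is at least $\eta\operatorname{Var}_\nu\log(f_t/f^*)$. These variances therefore sum in expectation to $O(d\log T/\eta)$, with constants depending on the ranges above. Preferences are recovered up to scale.

**Difference with unbiasedness guarantees.** The unbiasedness theorem of [18] evaluates the weight at the true probabilities. Our results describe what happens when learned probabilities are used and attention is fitted to the same feedback. They do not analyze the heuristic attention labels or the dueling updates of that paper's algorithm.

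**Scope.** The results on traps concern population dynamics and logs constructed for a given pair of parameters. They do not say how often production logs contain traps. Case (F) is local for general models and global for two towers. We do not classify non-analytic models, such as ReLU networks, or models with fewer than three effective input directions.

## 6 CONCLUSION

Unbiased weights make the truth a fixed point, and the geometry of the model decides whether some log creates others. Under (A1)–(A3), an analytic user model is either locally flat or has traps at almost every crossing pair. For two-tower models covered by Theorem 4.2, a guarantee valid on every rich log requires a log-linear model or a power of a ratio of linear functions. Guarantees for other architectures must use assumptions on the log or the initialization.

## A APPENDIX: DETAILED PROOFS

### A.1 Locking Pairs

Call $(\theta,\theta^*)$ *locking* if $q_\theta\not\equiv q_{\theta^*}$ and the vectors $\xi_\theta(x)$ with $q_\theta(x)=q_{\theta^*}(x)$ span $\mathbb R^n$.

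**Lemma A.1.** *If $(\theta,\theta^*)$ is locking, then $\theta$ is a trap for $\theta^*$.*

*Proof.* The spanning condition makes $\theta$ regular. Let $\mu_0$ be uniform on $n$ agreement points with independent gradients. At $\eta=0$, the right side of Eq.(2) vanishes at $\theta$. Since the residuals vanish there, its Jacobian is $-\mathbb E_{\mu_0}[Z\nabla q_\theta^\top]$. By local soundness, all its eigenvalues have negative real part. The implicit function theorem gives a fixed point $\theta+O(\eta)$, and continuity of eigenvalues gives stability. ∎

### A.2 Hyperplane Sections

An analytic function *cuts* a closed box $B=J\times B'$, where $J$ is an interval in one coordinate, if its derivative along $J$ never vanishes on $B$ and it has opposite strict signs on the two end faces. Its zero set in $B$ is then an analytic graph over $B'$, and so is connected. Cutting survives $C^1$-small perturbations.

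For a map $\xi$, the *Gram matrix* of the cut is the integral over $B'$ of $\xi\xi^\top$ along this graph. Its kernel consists of the vectors orthogonal to $\xi$ on the whole graph.

**Lemma A.2.** *Let $\xi:\Omega\to\mathbb R^N$ be analytic and nowhere zero on a connected open set. Suppose that its coordinates are linearly independent and that $[\xi,\partial_x\xi]$ has rank at least 3 everywhere. Then there are a box $B\subset\Omega$ and a nonempty open set of vectors $v$ such that $e_v=\langle v,\xi\rangle$ cuts $B$ and $\xi(Z_v)$ spans $v^\perp$, where $Z_v=\{x\in B:e_v(x)=0\}$.*

*Proof.* By the rank condition, some $e_v$ has a zero with nonzero gradient. Hence there are a box $B$ and a ball $V$ such that $e_v$ cuts $B$ for all $v\in V$. The Gram matrix is analytic in $v$. Shrink $V$ so that it has constant rank and its kernel has an analytic basis. It suffices to show that any analytic kernel vector $u(v)$ is a multiple of $v$.

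Suppose $u\not\equiv0$. The function $e_{u(v)}(x)$ is not identically zero, and it vanishes on the hypersurface $\{(x,v):e_v(x)=0\}$. Thus
$$e_{u(v)}(x)=\Lambda(x,v)\,e_v(x)^r,$$
where $r\ge1$ and $\Lambda$ is analytic and not identically zero on that hypersurface. Differentiate $r$ times in $v$, in directions $\delta,\dots,\delta,\delta'$. For $x\in Z_v$,
$$\langle D^ru(v)[\delta,\dots,\delta,\delta'],\xi(x)\rangle=r!\,\Lambda(x,v)\,e_\delta(x)^{r-1}\langle\delta',\xi(x)\rangle .$$
Since $\delta'$ is arbitrary, $\xi(x)$ is an eigenvector of a matrix that does not depend on $x$. A matrix has finitely many eigenvalues and $Z_v$ is connected. So $\Lambda e_\delta^{r-1}$ is constant on $Z_v$ for every $\delta$.

Suppose $r\ge2$, and choose $v$ and $\delta_0$ for which this constant is nonzero. Every ratio $e_\delta/e_{\delta_0}$ is then constant on $Z_v$, so $\xi(Z_v)$ lies on a line. This is impossible, because restricting to a hypersurface lowers the rank of $[\xi,\partial_x\xi]$ by at most one.

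Hence every nonzero analytic kernel vector has $r=1$, and $\Lambda$ equals an analytic function $\lambda(v)$ on $Z_v$. The kernel vector $u(v)-\lambda(v)v$ would have $r\ge2$ if it were nonzero. So it is zero. ∎

### A.3 Proof of Theorem 4.1

We use one classical result.

**Weyl's theorem** [8, 16]. *Let a smooth torsion-free affine connection be given in dimension $n\ge3$. If the totally trace-free part of its curvature tensor (the projective Weyl tensor) vanishes, then each point has coordinates in which the geodesics are the straight lines, up to parametrization.*

**Step 1: full points.** Put $F=g_{\theta^*}-g_\theta$. At a point of $I$, consider $\xi_\theta(x)$ and all its iterated derivatives along the fields $(\partial_iF)\partial_j-(\partial_jF)\partial_i$, where derivatives are in $x$. Call the point *full* if these vectors span $\mathbb R^n$.

If $\nabla_xF=0$, the point is not full. If $\nabla_xF\ne0$, the fields span the tangent spaces of $\{F=0\}$ near $x$. By analyticity, the vectors above then have the same span as the values of $\xi_\theta$ on any connected smooth piece of $\{F=0\}$ through $x$. In particular, a full point gives a locking pair.

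By (A1) and (A3), $I$ is a connected analytic manifold. If one point is full, some determinant of the vectors above is a nonzero analytic function on $I$. The points that are not full then form a null set. By Sard's theorem, almost every pair $(\theta,\theta^*)$ is a regular value of the projection $I\to\Theta^2$. By Fubini's theorem, the null set meets almost every regular fiber in a null subset. So almost every pair with a nonempty fiber is locking, and (T) follows from Lemma A.1.

**From now on, assume that no point is full.** Steps 2–5 do not use (A3).

**Step 2: a second-order identity.** By analyticity, the conditions of (A2) hold on an open set of parameters with null complement. Fix $\theta_0$ in this set. Apply Lemma A.2 on a connected open set where the rank is at least 4, obtaining $B$ and $v_0$. After relabeling and scaling, the last coordinate of $v_0$ is 1. Below, $\theta$ is near $\theta_0$ and $v=(z,1)$ is near $v_0$.

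Let $H_x$ be the Hessian of $g_\theta(x)$ in $\theta$. For small $t$, the analytic function
$$F_t=\frac{g_{\theta+tv}-g_\theta}{t}=e_v+\frac t2H_x(v,v)+O(t^2)$$
cuts $B$. Its Gram matrix, formed with $\xi_\theta$, has rank $n-1$ at $t=0$. It is singular for $t\ne0$ because no point is full. Its kernel is therefore spanned by an analytic vector $u(\theta,v,t)$ with last coordinate 1 and $u(\theta,v,0)=v$.

Since $e_u$ vanishes where $F_t$ does, we have $e_u=\Lambda F_t$ with $\Lambda=1$ at $t=0$. Put $\Gamma(z)=2\,\partial_tu|_{t=0}$, whose last coordinate is zero. Differentiating in $t$ gives
$$H_x(v,v)=\langle\Gamma(z),\xi_\theta(x)\rangle\qquad\text{for all }x\in Z_v. \tag{6}$$

**Step 3: $\Gamma$ can be taken quadratic.** Fix $\theta$ and $v$. On $Z_v$, the map $\xi_\theta$ takes values in $v^\perp$ and spans it. Its first $n-1$ coordinates therefore satisfy the hypotheses of Lemma A.2, with $Z_v$ parametrized by the interior of $B'$. So for $w=(w',0)$ with $w'$ in a nonempty open set,
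$$\{\xi_\theta(x):x\in Z_v,\ e_w(x)=0\}\ \text{ spans }\ \{v,w\}^\perp. \tag{7}$$

For each such $x$, Eq.(6) holds along $v+sw$ for small $s$, and its left side is quadratic in $s$. Thus $D^3\Gamma(z)[w',w',w']$ is orthogonal to $\xi_\theta(x)$. By Eq.(7), it lies in $\operatorname{span}(v,w)$. Its last coordinate is zero, so it is parallel to $w$. This is a polynomial condition on $w'$, so it holds for all $w'$.

Differentiating in $z$ shows that $D^4\Gamma[w',w',w',\delta]$ is parallel to $w$ for every $\delta$. Write $D^4\Gamma[w',w',w',w']=\tau(w')w$ for $w'\neq0$. Differentiating in $w'$ along $\delta$ shows that $\tau(w')(\delta,0)$ is parallel to $w$. Hence $\tau=0$, and $\Gamma$ is a polynomial of degree at most three.

The cubic part $C$ of $\Gamma$ satisfies $C_i(z)z_j=C_j(z)z_i$. So $C(z)=Q(z)(z,0)$ for a quadratic form $Q$. Then $\Gamma(z)-Q(z)v$ has degree at most two and still satisfies Eq.(6). Homogenize it to a symmetric bilinear map $\Gamma_\theta(v,w)$, which is analytic in $\theta$.

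For an open set of $x$, the quadratic form $H_x-\langle\Gamma_\theta,\xi_\theta(x)\rangle$ vanishes on an open part of the hyperplane $\xi_\theta(x)^\perp$, and hence on all of it. By (A1) and analyticity, this holds for every $x\in\mathcal X$. Therefore, for $\theta$ near $\theta_0$ and all $x,v,w$,
$$H_x(v,w)-e_{\Gamma_\theta(v,w)}(x)=e_v(x)\lambda_w(x)+e_w(x)\lambda_v(x), \tag{8}$$
where $\lambda_v(x)$ is linear in $v$ and analytic in $(\theta,x)$.

**Step 4: curvature.** Let $\nabla$ be the torsion-free connection with Christoffel symbols $\Gamma_\theta$, and let $R$ be its curvature. The left side of Eq.(8) is the covariant Hessian of $\theta\mapsto g_\theta(x)$. It vanishes on directions tangent to the level sets. So $\nabla$ preserves vector fields tangent to these sets, and $R(w,v)v$ is orthogonal to $\xi_\theta(x)$ whenever $v$ and $w$ are. By Eq.(7), polynomial continuation, homogeneity and $R(v,v)=0$,
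$$R(w,v)v\wedge v\wedge w=0\quad\text{for all }v,w.$$

For $v\neq0$, the map $w\mapsto R(w,v)v$ thus acts on $\mathbb R^n/\mathbb Rv$ as a scalar $S(v)$. Taking the trace shows that $S$ is a quadratic form. The remainder $R(w,v)v-S(v)w$ is polynomial and parallel to $v$, so it equals $S'(v,w)v$ with $S'$ bilinear. The first Bianchi identity gives
$$3R(u,v)w=[R(u,v)w+R(u,w)v]-[R(v,u)w+R(v,w)u].$$
Each bracket is a polarization of the expression just computed. Hence $R(u,v)w$ is a sum of terms, each a bilinear form in two arguments times the third. Such a tensor has zero trace-free part, so Weyl's theorem applies. Shrink the resulting chart to a convex set.

**Step 5: conclusion.** Along a geodesic, Eq.(8) reads $g''=2\lambda g'$. So $g'$ is either never zero or identically zero, which is pseudolinearity. The level sets are convex hypersurfaces, and therefore lie in hyperplanes.

For $\theta\ne\theta^*$ in the chart, let $v$ point along the segment from $\theta$ to $\theta^*$. Then $e_v(x)$ has the sign of $q_{\theta^*}(x)-q_\theta(x)$ for every $x$. At a fixed point of a gradient rule,
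$$\mathbb E_\mu[\omega\,(q_{\theta^*}-q_\theta)\,e_v]=0. \tag{9}$$
This forces $q_\theta=q_{\theta^*}$ on the support of $\mu$, and everywhere if $\mu$ is rich. This proves (F).

Finally, (F) excludes (T). At a regular $\theta$ in a chart, some $e_v$ takes both signs. So $q_{\theta+tv}-q_\theta$ takes both signs for small $t\neq0$. This gives a nonempty open set of crossing pairs in the chart, and none of them is a trap. ∎

### A.4 Proof of Theorem 4.2

The implication (ii)⇒(i) follows from Definition 3.1.

**(iii)⇒(ii).** Let $\theta$ be regular. In Eq.(3), $DW(\theta)$ is invertible, so some $v$ has $e_v=g_{\theta^*}-g_\theta$.

In Eq.(4), put $U=p^k$ and $V=f^{-k}$. If $\partial_vW$ is parallel to $W$, then $e_v\equiv0$. Hence $W,\partial_1W,\dots,\partial_nW$ form a basis, and $W(\theta^*)=tW+\partial_vW$ for some $t$ and $v$. Then
$$e_v=\frac1k\Big(\frac{U^*}{U}-\frac{V^*}{V}\Big)=\frac{V^*}{V}\cdot\frac{(q_{\theta^*}/q_\theta)^k-1}{k}. \tag{10}$$
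In both cases $e_v$ has the sign of $q_{\theta^*}-q_\theta$, and Eq.(9) gives (ii).

**(i)⇒(iii).** By Lemma A.1, (i) implies that no point is full. We derive (iii) from this fact alone. Together with Step 1, that also proves the last sentence of the theorem.

Eq.(8) holds on a box of regular parameters. Write $a=\log p$, $b=\log f$, and $e_v=\varphi_v(h)+\psi_v(s)$ with $\varphi_v=\partial_va$ and $\psi_v=\partial_vb$.

For $v$ in the attention block, differentiate Eq.(8) with $w=v$ in $s$:
$$-\partial_s\psi_{\Gamma(v,v)}=2\varphi_v\,\partial_s\lambda_v .$$
This block has at least two independent derivatives. So for a nonempty open set of $v$, the function $\varphi_v$ changes sign and has a zero. The left side does not depend on $h$, so it vanishes. Hence $\partial_s\lambda_v=0$ for these $v$, and by linearity for the whole block. Likewise, $\partial_h\lambda_w=0$ for $w$ in the preference block.

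For $v$ and $w$ in different blocks, $H_x(v,w)=0$. Applying $\partial_h\partial_s$ to Eq.(8) gives
$$\partial_h\varphi_v\otimes\partial_s\lambda_w+\partial_h\lambda_v\otimes\partial_s\psi_w=0 .$$
Some $\varphi_v$ and some $\psi_w$ are nonconstant. Separation of variables gives a number $k$ and a linear form $c$, both depending only on $\theta$, such that $\lambda_v=\frac k2(\psi_v-\varphi_v)+c(v)$ for every $v\in\mathbb R^n$. Substitute this into Eq.(8) and separate variables again. With $\nabla^2$ denoting the covariant Hessian,
$$\nabla^2a(v,v)+k\varphi_v^2-2c(v)\varphi_v=\kappa(v)=-\nabla^2b(v,v)+k\psi_v^2+2c(v)\psi_v, \tag{11}$$
where the quadratic form $\kappa$ does not depend on $x$.

We claim that $k$ is constant. Let $E_\alpha$ be the span of 1 and the functions $\varphi_v$. By Eq.(11), $\partial_v^2a+k\varphi_v^2\in E_\alpha$ for all $v$ in the attention block. This condition involves only $\alpha$. If two values of $k$ satisfied it, $E_\alpha$ would be closed under multiplication. It would then contain all powers of a nonconstant continuous function, contradicting its finite dimension. So $\alpha$ determines $k$. By symmetry $\beta$ does too, and the claim follows.

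Suppose $k\ne0$. By Eq.(11), all the functions $\theta\mapsto p_\alpha(h)^k$ and $\theta\mapsto f_\beta(s)^{-k}$ solve the same linear system
$$\nabla^2Y(v,v)=2c(v)\,\partial_vY+k\kappa(v)\,Y .$$
Along segments, this is a linear differential equation for $Y$ and its gradient. A solution is therefore determined by its value and gradient at one point. The functions span a space of dimension at most $n+1$ on the box, and by analyticity on $\Theta$. Expanding them in a basis gives Eq.(4).

If $k=0$, the functions $\theta\mapsto g_\theta(x)-g_{\theta_0}(x)$ solve $\nabla^2Y(v,v)=2c(v)\partial_vY$ and vanish at $\theta_0$. So the kernel $g_\theta(x)-g_{\theta_0}(x)$ has rank at most $n$. For each $\theta$ it is additive in $(h,s)$. Choosing a basis among these additive functions gives Eq.(3). ∎

### A.5 Proof of Corollary 4.3

**(a)** The derivative of $g$ in the attention bias is $1-p>0$, which gives (A1). Replacing the four biases of $(\theta,\theta^*)$ by the four outputs identifies $I$ with a product of connected sets and
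$$\{(p,f,p^*,f^*)\in(0,1)^4:pf=p^*f^*\}.$$
This set is convex in logarithmic coordinates, which gives (A3). Neither argument needs the inputs to be separate.

Suppose (iii) held. Each tower has a nonconstant logit at some parameter. Vary the bias of one tower, choosing in Eq.(4) the tower with positive exponent. Then the translates of $\log\sigma$ or of $\sigma^{|k|}$ span a finite-dimensional space on an interval. That function satisfies a linear differential equation with constant coefficients, so it extends to an entire function. But both functions are unbounded as their argument approaches $i\pi$. So (iii) fails, and Theorem 4.2 gives (T).

**(b)** Choose affine coordinates on $\mathbb R^m$ whose first four are the logits $A,B,A^*,B^*$. We have $e_v=(1-p)L+(1-f)L'$, where $L$ and $L'$ are the affine functions with coefficients $v$. Suppose that $e_v$ vanishes on the agreement set.

Fix $(A,B)$ near its value at an agreement point. On this slice $e_v$ is affine. The agreement set is locally the curve $\sigma(A^*)\sigma(B^*)=\text{const}$ times the remaining coordinates. This curve is not straight, because $\log\sigma(A^*)+\log\sigma(B^*)$ is strictly concave. So $e_v$ vanishes on each such slice, and hence everywhere.

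It follows that $L(1+e^B)+L'(1+e^A)\equiv0$. The functions $1,e^A,e^B$ are linearly independent over polynomials, so $v=0$. The pair is locking, and Lemma A.1 applies. ∎

### A.6 Proof of Proposition 4.4

Let the truth have $p=2/3$ and $\beta=(0,1)$. Let $\theta^\circ$ have $p=1/3$ and $\beta=(1,0)$. For $t\in(0,1/2)$, both give the song $(\operatorname{logit}2t,\operatorname{logit}t)$ skip probability $2t/3$. At this song,
$$\xi_{\theta^\circ}=\big(2/3,\ (1-2t)\operatorname{logit}2t,\ (1-2t)\operatorname{logit}t\big).$$
Letting $t\to1/2$ shows that these three functions of $t$ are linearly independent. Choose three such songs with independent gradients, and give each mass $\varepsilon/3$. Give the remaining mass to the songs $(M-\operatorname{logit}t,\operatorname{logit}t)$, with $t$ uniform on $[0.1,0.9]$. Their true dislike probability is $t$.

Near $\theta^\circ$, on these remaining songs, $1-f$ and its first two parameter derivatives are $O(M^2e^{-M/2})$. As $M\to\infty$, their contribution to the expected log-likelihood converges in $C^2$ to
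$$(1-\varepsilon)\big[\tfrac13\log p+\tfrac23\log(1-p)\big],$$
which is maximized at $\theta^\circ$. The contribution of the three chosen songs is also maximized there, with negative definite Hessian. So for large $M$ there is a nondegenerate local maximizer $\theta_M$, and $\theta_M\to\theta^\circ$.

Its logit on the remaining songs is $\beta_1M+(\beta_2-\beta_1)\operatorname{logit}t$, which decreases strictly in $t$. By Pinsker's inequality, its likelihood gap is at least
$$2(1-\varepsilon)\cdot\tfrac49\cdot\tfrac{0.64}{12}-o(1),$$
which exceeds $0.04$ for large $M$.

Any global maximizer satisfies $p\,\sigma(\beta_1M+(\beta_2-\beta_1)z)=\frac23\sigma(z)$ on an interval, and hence for all $z$. Letting $z\to\pm\infty$ gives $p=2/3$, and then $\beta=(0,1)$. ∎

### A.7 Proof of Theorem 5.1

The left side of Eq.(5) equals $\log(q_{w^*}/q_w)$ for Eq.(3), and the expression in Eq.(10) for Eq.(4). In both cases, its ratio to $q_{w^*}-q_w$ extends to a positive continuous function of $(w,w^*,x)$. Compactness gives $m_\pm$.

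Put $X_t=\langle\gamma_t,w^*-w_t\rangle$ and $\Delta_t=q_{w^*}(x_t)-q_{w_t}(x_t)$. Since projection is nonexpansive,
$$\|w_{t+1}-w^*\|_{A_t}^2\le\|w_t-w^*\|_{A_{t-1}}^2+X_t^2-2\rho X_t+\rho^2\gamma_t^\top A_t^{-1}\gamma_t .$$
Sum over $t$ and use $\gamma_t^\top A_t^{-1}\gamma_t\le\log(\det A_t/\det A_{t-1})$:
$$\sum_{t=1}^T(2\rho X_t-X_t^2)\le D^2+\rho^2d\log(1+TG^2).$$
Given the past and $x_t$, Eq.(5) yields $\mathbb EX_t\ge m_-\Delta_t^2$ and $\mathbb EX_t^2\le m_+^2\Delta_t^2/(1-\bar q)^2\le\rho m_-\Delta_t^2$. Each summand therefore has expectation at least $\rho m_-\mathbb E\Delta_t^2$. Dividing by $\rho m_-$ proves the theorem. ∎
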